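# A Single One-Way Link Can Make Bayesian Heuristics Nearly Efficient

Claude

*Autonomous unpublished manuscript*

Agents who repeat their first Bayesian update, starting from non-informative priors and samples from a common exponential family, average their neighbors' estimates in proportion to precision. Rahimian and Jadbabaie state that the resulting consensus is efficient only if all neighborhoods hold the same total precision. We ask how close to efficiency a sparse network can come when precisions are unequal. The designer knows the precisions and chooses who observes whom, but cannot alter the update rule.

When all links are reciprocal, the best efficiency that $m$ links can guarantee to $n$ agents is of order $\sqrt m/n$. Retaining a fixed fraction of the information therefore takes quadratically many links in the worst case. One link that is not reciprocated removes this obstruction. If no agent holds more than a share $\omega$ of the total precision, we construct a network with efficiency $1-O(\omega^{2/3})$. It has at most three contacts per agent and at most $n+1$ links, of which at most one is one-way. Without any condition on the shares, $d$ contacts per agent and one such link give efficiency $1-O(d^{-2/5})$. Three contacts are necessary: with two, the best guarantee is of order $1/\log n$. The separation between reciprocal and one-way links also holds almost surely for i.i.d. sample sizes with a finite mean and an infinite third moment.

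*Key words*: social learning; Bayesian heuristics; DeGroot model; persuasion bias; network design; electrical networks

**1. Introduction.** The contestants whose guesses at the weight of an ox were studied by Galton [7] were not equally informed. Some were butchers and farmers, and others knew little about cattle. They also submitted their guesses separately. Had they talked until they agreed, an expert would have been counted twice: first because her listeners deferred to her, and again when their deference came back to her as apparent confirmation. In this paper we determine how much this echo costs, and we show that it can be removed by choosing who listens to whom.

**1.1. Efficiency of heuristic consensus.** DeMarzo, Vayanos and Zwiebel [5] obtained the averaging rule of DeGroot [4] by having Gaussian agents reuse their first Bayesian weights. They characterized when the consensus is the optimal estimate and showed that this is exceptional. Rahimian and Jadbabaie [9] developed the idea into a general framework of *Bayesian heuristics* and derived the same rule for exponential families. Their Theorem 3 states that efficiency requires every in-neighborhood and out-neighborhood to have the same total precision. For a group with one strong expert, that condition forces a dense network.

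These results concern exact efficiency on a given network. Golub and Jackson [8] study the weaker property of consistency in large groups. Tian, Wang and Bullo [11] study which allocations of influence improve a group's estimate, and Tian et al. [10] realize desirable allocations by adjusting individual susceptibilities. No such adjustment is available under a Bayesian heuristic, because the graph determines all the weights. We are not aware of earlier bounds on the best efficiency attainable through the choice of a sparse graph alone.

**1.2. Asymmetric influence.** A few asymmetric interactions can have a global effect on a slowly mixing network. See Acemoglu, Ozdaglar and ParandehGheibi [1] and Como and Fagnani [3], who bound the resulting distortion. We use this sensitivity constructively. Our main tool is the classical correspondence between reversible chains and electrical networks [6]. Balázs and Folly [2] extend that correspondence to non-reversible chains by adding voltage amplifiers. For a single one-way link, an ordinary current source is enough.

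**1.3. Our contribution.** The table gives the efficiency that a designer who knows the precisions can guarantee for every profile of $n$ precisions.

| Networks allowed | Best guaranteed efficiency |
|---|---|
| At most $m$ links, all reciprocal (Theorem 1) | $\Theta(\sqrt m/n)$ |
| Two contacts per agent, any directions (Theorem 4) | $\Theta(1/\log n)$ |
| $d\ge3$ contacts per agent, at most one one-way link (Theorem 3) | at least $\max\{c,\,1-Cd^{-2/5}\}$ |

Our main result, Theorem 2, shows that three contacts and one one-way link give efficiency tending to one as the largest individual share of the precision tends to zero. This holds however many orders of magnitude the precisions span. The balance condition of [9] thus reflects reciprocity rather than the heuristic itself. On directed networks it is not even necessary for exact efficiency (Example 1).

Section 2 describes the model. Section 3 treats reciprocal networks, Section 4 gives the construction and its limits, and Section 5 considers random sample sizes. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

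**2. The model.** There are $n\ge2$ agents. Agent $i$ observes a set $\mathcal N_i$ that includes herself, and we write $\mathcal N_j^{out}=\{i:j\in\mathcal N_i\}$. Two distinct agents are *contacts*, joined by one *link*, if at least one observes the other. The link is *reciprocal* if each observes the other and *one-way* otherwise. A network is reciprocal if all its links are. All networks are required to be strongly connected.

**2.1. The heuristic.** A *profile* is a vector $w$ of positive precisions. We write
$$w(B)=\sum_{i\in B}w_i,\qquad S=w([n]),\qquad W_i=w(\mathcal N_i),\qquad \omega=\max_i w_i/S .$$
The initial actions $\mathbf a_{i,0}$ are independent unbiased estimates of a common quantity, with variances proportional to $1/w_i$. They evolve by
$$\mathbf a_{i,t}=\sum_{j\in\mathcal N_i}T_{ij}\,\mathbf a_{j,t-1},\qquad T_{ij}=w_j/W_i. \tag{1}$$
Under non-informative priors and quadratic loss, this is the Bayesian heuristic when $w_i$ is the number of i.i.d. exponential-family samples seen by agent $i$ [9, Corollary 2]. The same holds when $w_i$ is the precision of her Gaussian signal [9, Example 1].

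The matrix $T$ is irreducible and has a positive diagonal. Hence all actions converge to $\sum_i s_i\mathbf a_{i,0}$, where $s$ is the stationary distribution of $T$.

**2.2. Efficiency.** The optimal pooled estimate uses the weights $w_i/S$. The *efficiency* of the consensus is the variance of the pooled estimate divided by the variance of the consensus. If $s_i\propto w_ih_i$, it equals
$$\operatorname{Eff}=\frac1{S\sum_i s_i^2/w_i}=\frac{(\sum_i w_ih_i)^2}{S\sum_i w_ih_i^2}. \tag{2}$$
It is unchanged when all precisions are multiplied by a constant. The number $h_i$ is the influence of agent $i$ per unit of precision. From (2) we get
$$\operatorname{Eff}\ge\frac{\sum_i w_ih_i}{S\max_i h_i},\qquad\qquad 1-\operatorname{Eff}=\min_{\lambda}\frac1S\sum_i w_i(\lambda h_i-1)^2 . \tag{3}$$
In terms of $h$, stationarity reads
$$h_j=\sum_{i\in\mathcal N_j^{out}}\frac{w_i}{W_i}\,h_i\qquad\text{for all }j. \tag{4}$$
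Thus $\operatorname{Eff}=1$ exactly when $\sum_{i\in\mathcal N_j^{out}}w_i/W_i=1$ for all $j$. This criterion appears in [5] and as equation (22) of [9].

EXAMPLE 1 (**Efficiency without balance**). Let $w=(2,1,1,4)$, with $\mathcal N_1=\{1,4\}$, $\mathcal N_2=\{1,2\}$, $\mathcal N_3=\{1,3\}$ and $\mathcal N_4=\{2,3,4\}$. The ratios $w_i/W_i$ are $(\frac13,\frac13,\frac13,\frac23)$. They sum to one over each out-neighborhood, so the consensus is efficient. Yet $W=(6,3,3,6)$ is not constant. The necessity claims of Theorem 3 and Corollary 2 in [9] therefore fail for directed networks. Their proof of necessity uses reversibility and is valid for reciprocal networks.

**3. Reciprocal networks.** In a reciprocal network, $w_iW_iT_{ij}=w_iw_j$ is symmetric across each link. So $s_i\propto w_iW_i$, and we may take $h_i=W_i$. The influence of an expert then grows like the square of her precision. Only dense networks can compensate for this.

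THEOREM 1 (**The cost of reciprocity**). *Let $n-1\le m\le\binom n2$.*

(i) *For the profile $(H,1,\dots,1)$ with $H=\lceil\sqrt{3m}\,\rceil$, every reciprocal network with at most $m$ links has $\operatorname{Eff}\le12\sqrt m/n$.*

(ii) *For every profile, some reciprocal network with at most $m$ links has $\operatorname{Eff}\ge\sqrt m/(8n)$.*

**4. Networks with one one-way link.** A one-way link acts as a current source in the circuit formed by the reciprocal links.

LEMMA 1 (**Influence as a potential**). *Take a connected reciprocal network in which $x$ and $y$ are not contacts, and let $x$ also observe $y$. Give each reciprocal link $ij$ the resistance $1/(w_iw_j)$. Fix $\phi_x>0$, and let $\phi$ be the potential obtained when a current $I=\phi_xw_xw_y$ enters at $y$ and leaves at $x$. Then $s_i\propto w_ih_i$ with $h_i=W_i\phi_i$.*

EXAMPLE 2 (**One expert**). Place agents $1,\dots,n$ on a reciprocal path, with $n\ge4$ and profile $(H,1,\dots,1)$. Now let agent 1 also observe agent 3. Lemma 1 gives $h\propto(1,2,3,\dots,3,2)$ for every $H$, so
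$$\operatorname{Eff}=\frac{(H+3n-5)^2}{(H+n-1)(H+9n-19)}.$$
For $n=10{,}000$ and $H=300$, the added link raises the efficiency from about $0.05$ to about $0.99$.

**4.1. Correcting all levels of expertise at once.** In Example 2 it is enough to mute the expert, because the crowd holds nearly all the information. In general the information is spread over many scales of precision, and each scale needs a different correction.

A single current can supply all of these corrections. We pass it through a path of agents that serves as a voltage divider. Each remaining agent $i$, apart from a negligible set, joins a pendant path at a point where the potential is close to $1/w_i$. Her neighbors then have nearly her own precision, so $W_i\approx3w_i$ and $h_i\approx3$.

THEOREM 2 (**Near-efficiency with three contacts**). *For every profile $w$ there is a network with at most three contacts per agent and at most $n+1$ links, at most one of them one-way, such that*
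$$1-\operatorname{Eff}\le C\omega^{2/3}.$$
*If the actual profile is $w'$, with $|\log(w_i'/w_i)|\le\delta\le1$ for all $i$, then the same network has $1-\operatorname{Eff}\le C(\omega^{2/3}+\delta^2)$.*

The profile in Theorem 1(i) has $\omega\le3\sqrt m/n$. The next statement follows immediately.

COROLLARY 1 (**Separation**). *Let $n-1\le m_n=o(n^2)$. There are integer profiles on which the best reciprocal network with at most $m_n$ links has efficiency tending to zero, while the networks of Theorem 2 have efficiency tending to one.*

When a few agents hold a large share of the precision, we join the best-informed agents in a clique and apply the divider to the rest.

THEOREM 3 (**Arbitrary profiles**). *For every $d\ge3$ and every profile there is a network with at most $d$ contacts per agent and at most $n+d^2$ links, at most one of them one-way, such that $\operatorname{Eff}\ge\max\{c,\,1-Cd^{-2/5}\}$.*

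**4.2. Limits of the construction.** By Theorem 1, the one-way link cannot be dispensed with. Nor can the third contact, even if any number of one-way links is allowed.

THEOREM 4 (**Two contacts**). *Let $n\ge3$, and consider networks with at most two contacts per agent.*

(i) *For every profile, some such network with at most one one-way link has $\operatorname{Eff}\ge c/\log n$.*

(ii) *There is an integer profile with $\omega\le1/\log n$ for which every such network has $\operatorname{Eff}\le37/\log n$.*

With boundedly many contacts, some loss is unavoidable. In particular, the exponent $2/3$ in Theorem 2 cannot be raised above one.

THEOREM 5 (**A floor on the loss**). *For every $d$ there are a positive integer $H$ and a constant $c_d>0$ with the following property. For $n>d+1$ and the profile $(H,1,\dots,1)$, every network with at most $d$ contacts per agent has $1-\operatorname{Eff}\ge c_d\,\omega$.*

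**5. Random sample sizes.** The failure of reciprocal networks is not confined to contrived profiles. It occurs, for example, under Pareto tails of any index in $(1,3]$. For random populations there is also a remedy that needs no knowledge of the individual precisions, at the price of more one-way links. A *ring of committees* consists of $r\ge3$ groups of $q$ agents, formed in order of their labels and arranged cyclically. Each agent observes only herself and the members of the next group.

THEOREM 6 (**The third-moment threshold**). *Let $w_1,w_2,\ldots\ge1$ be i.i.d. with finite mean $\mu$, and consider the first $n$ agents.*

(i) *If $\mathbb E w_1^3=\infty$, then for each fixed $D\ge1$ the best efficiency of a reciprocal network with at most $Dn$ links tends to zero almost surely. If $\mathbb E w_1^3<\infty$, the efficiency of a reciprocal path is almost surely bounded away from zero.*

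(ii) *In either case, the efficiency of the networks of Theorem 2 tends to one almost surely.*

(iii) *In either case, a ring of committees has $\mathbb E[1-\operatorname{Eff}]\le\varepsilon_q$ for all $r\ge3$. Here $\varepsilon_q$ depends only on $q$ and the law of $w_1$, and $\varepsilon_q\to0$ as $q\to\infty$.*

**6. Conclusions.** When expertise is unequal, a sparse reciprocal network can waste almost all of a group's information, however carefully it is designed. The same agents, following the same heuristic, retain almost all of it on a suitable network with three contacts each and one one-way link, provided that no agent holds an appreciable share.

Our results concern the limiting consensus, and we have not bounded the number of rounds needed to approach it. The best exponent in Theorem 2 lies between $2/3$ and $1$ and remains undetermined. We also do not claim that the dependence on $d$ in Theorem 3 is optimal.

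**Appendix A: Proof of Theorem 1.** (i) Suppose agent 1 has $k$ contacts. Then $w_1W_1=H^2+Hk$, while
$$\sum_{i>1}w_iW_i\le(n-1)+2m+Hk\le H^2+Hk.$$
Hence $s_1\ge1/2$, and (2) gives $\operatorname{Eff}\le4H/S\le12\sqrt m/n$.

(ii) Let $q=\max\{1,\lfloor2m/(3n)\rfloor\}$, so that $m/(3n)\le q\le n$. Split the agents into $r=\lceil n/q\rceil\le6n^2/m$ groups of size at most $q$, arranged in a row. Link any two agents who are in the same group or in adjacent groups. This uses $n-1$ links if $q=1$, and at most $3qn/2\le m$ links otherwise.

Let $U$ be the vector of group precisions. Then $\max_iW_i\le3\|U\|_2$, $\sum_iw_iW_i\ge\|U\|_2^2$ and $S\le\sqrt r\,\|U\|_2$. By (3), $\operatorname{Eff}\ge1/(3\sqrt r)\ge\sqrt m/(8n)$. $\square$

For later use, (3) also shows that every reciprocal path has
$$\operatorname{Eff}\ge\frac{\sum_iw_i^2}{3S\max_iw_i}\ge\frac\omega3. \tag{5}$$

**Appendix B: Proofs of Lemma 1 and Theorem 2.** To prove Lemma 1, consider the measure $w_iW_i\phi_i$. Under $T$ it sends flow $\phi_iw_iw_j$ from $i$ to each $j\in\mathcal N_i$. It is therefore stationary exactly when, for every $j$,
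$$\sum_{i:\ ij\text{ reciprocal}}w_iw_j(\phi_j-\phi_i)=\phi_xw_xw_y\,(\mathbb 1_{j=y}-\mathbb 1_{j=x}).$$
These are Kirchhoff's equations for the stated current. The maximum principle gives $0<\phi_x\le\phi_i\le\phi_y$, so the measure is positive. $\square$

Theorems 2 and 3 both rest on the following construction.

LEMMA 2 (**The divider**). *Let $V$ be a set of agents with precisions at most $1$, and let $x\notin V$ have $w_x\ge1$. Let $0<\gamma\le\min\{3,w_x\}$, let $K\ge68/\gamma$ be an integer, and suppose $w(V)\ge8K$. Then there is a network on $V\cup\{x\}$ of the form in Lemma 1, with $|V|+1$ reciprocal links and at most three contacts per agent, such that for $\phi_x=\gamma/w_x$ the numbers $h_i=W_i\phi_i$ satisfy*
$$\max_ih_i\le C,\qquad\sum_{i\in V}w_i(h_i-3)^2\le C\Big(K+\frac{w(V)}{K^2}\Big).$$

*Proof.* **Step 1: classes.** For $l\ge0$ let $V_l=\{i\in V:2^{-l-1}<w_i\le2^{-l}\}$. Call this class *large* if $|V_l|\ge K(l+3)$, and *small* otherwise. The small classes have total precision less than $\sum_lK(l+3)2^{-l}=8K$, so a large class exists. Let $L$ be the greatest index of a large class, and call the members of $V_L$ *light*. Put $u=\lceil68/\gamma\rceil$. Then $u\le K$ and $K\ge23$.

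**Step 2: the ring.** We join $x$ to a light agent $y$ by two reciprocal paths with disjoint interiors.

- The *divider* is $x=p_0,p_1,\dots,p_r=y$. After $x$, it has one block of $2K$ agents for each large class $V_l$, in increasing order of $l$. In block $l$, the odd positions hold light agents and the even positions hold members of $V_l$.
- The *shunt* has $u$ further light agents as its interior.

This uses at most $K(L+1)+K+u\le K(L+3)$ light agents, so enough are available. Let $x$ also observe $y$.

All other agents will lie on pendant paths. These carry no current, so the potentials on the ring are already determined. The source current is $I=\gamma w_y\in(\gamma2^{-L-1},\gamma2^{-L}]$.

If $p_t$ is in block $l$, the link $p_{t-1}p_t$ has resistance less than $4\cdot2^{l+L}$. If both of its ends are in block $l$, its resistance is at least $2^{l+L}$. So the resistance along the divider from $x$ to the end of block $l$ is less than $16K2^{l+L}$. The resistance from $x$ to the penultimate agent of block $l$ is at least $(2K-2)2^{l+L}\ge K2^{l+L}$.

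The total resistances $R$ of the divider and $R'$ of the shunt therefore satisfy
$$K4^L\le R\le16K4^L,\qquad u4^L\le R'\le4(u+1)4^L .$$
The current in the divider is $J=IR'/(R+R')$. Since $u\le K$, $\gamma u\ge68$ and $\gamma(u+1)\le74$, we obtain
$$\frac{2\cdot2^{-L}}K\le\frac{Iu}{17K}\le J\le\frac{4I(u+1)}{K}\le\frac{296\cdot2^{-L}}K .$$
Recall that $\phi_x\le1$. For $p_t$ in block $l$, it follows that
$$0<\phi(p_t)-\phi(p_{t-1})\le C2^l/K,\qquad\phi(p_t)\le C2^l. \tag{6}$$
Moreover, the potential at the penultimate agent of block $l$ is at least $2^{l+1}$.

**Step 3: the pendant paths.** Arrange all members of small classes in one reciprocal path, and attach one end of it to $p_1$.

Assign each unused member $i$ of a large class $V_l$ to $p_t$, where $t\ge2$ is the least index with $\phi(p_t)\ge1/w_i$. Since $1/w_i<2^{l+1}$, the agent $p_t$ comes no later than the penultimate agent of block $l$. In particular, $p_t\ne y$.

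We also have $\phi(p_{t-2})\le1/w_i$. For $t=2$ this follows from $\phi_x\le1$, and for $t>2$ from the minimality of $t$. Hence (6) gives
$$1\le w_i\,\phi(p_t)\le1+C/K. \tag{7}$$
Arrange the agents assigned to $p_t$ in a reciprocal path, and attach one end of it to $p_t$. They all have potential $\phi(p_t)$.

Every agent now has at most three contacts. The reciprocal links form a connected graph with one cycle, so there are $|V|+1$ of them.

**Step 4: all $h_i$ are bounded.** We first check that $w_j\phi_j\le C$ for every agent $j$.

- For $j=x$, the product is $\gamma\le3$.
- For light agents on the ring, use $\phi_j\le\phi_y\le C2^L$.
- For the other ring agents, use (6).
- For assigned agents, use (7).
- For members of small classes, use $w_j\le1$ and $\phi(p_1)\le1+I/(w_xw_{p_1})\le7$.

Next let $j\in\mathcal N_i$. If $i$ and $j$ are adjacent on the ring, then $w_j|\phi_i-\phi_j|\le I/w_i\le6$, because every ring agent has precision greater than $w_y/2$. If $(i,j)=(x,y)$, then $\phi_i<\phi_j$. In all other cases $\phi_i=\phi_j$. Thus $w_j\phi_i\le w_j\phi_j+6$ in every case, and $h_i=\sum_{j\in\mathcal N_i}w_j\phi_i\le C$.

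**Step 5: most $h_i$ are close to 3.** Consider an assigned agent who is not at either end of her path. She observes three assigned agents, counting herself, and all three have the same potential. By (7), $|h_i-3|\le C/K$.

The remaining agents of $V$ have total precision at most $20K$:

- The small classes contribute less than $8K$.
- The even positions of the divider contribute at most $\sum_lK2^{-l}=2K$.
- The odd positions and the shunt contribute at most $K(L+2)2^{-L}\le2K$.
- An agent assigned to a point of block $l$ has precision at most $2^{-l}$, by Step 3. So the ends of these paths contribute at most $\sum_l4K2^{-l}=8K$.

Together with Step 4, this proves the lemma. $\square$

We now prove Theorem 2. Scale the profile so that its largest entry is $w_x=1$, and hence $S=1/\omega$. If $\omega$ exceeds a suitable absolute constant, any reciprocal path satisfies both claims once $C$ is large enough.

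Otherwise, Lemma 2 applies with $V=[n]\setminus\{x\}$, $\gamma=1$ and $K=\lceil\omega^{-1/3}\rceil$. Taking $\lambda=1/3$ in (3) gives
$$1-\operatorname{Eff}\le C(\omega+K\omega+K^{-2})\le C\omega^{2/3}.$$

For the second claim, keep the network and the normalization $\phi_x=1$. A point of the divider at resistance $\rho$ from $x$ has potential
$$1+w_xw_y\,\rho\,\frac{R'}{R+R'}.$$
The same formula holds on the shunt with $R$ and $R'$ exchanged. Passing from $w$ to $w'$ multiplies $w_xw_y$ and every resistance by factors within $e^{\pm2\delta}$. So each $\phi_i$ changes by a factor within $e^{\pm8\delta}$, and each $h_i$ by a factor within $e^{\pm9\delta}$. Since $h$ is bounded, $|h_i'-h_i|\le C\delta$. Finally, $w_i'/S'\le e^2w_i/S$, and (3) gives the claim. $\square$

**Appendix C: Proof of Theorem 3.** The bound $\operatorname{Eff}\ge c$ follows from Theorem 2 when $\omega$ is small, and from (5) otherwise.

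For the other bound we may assume that $d$ is large. We may also assume that $n>d$, since the complete network is efficient. By Theorem 2, we may further assume that $\omega>d^{-3/5}$.

Order the agents so that $w_1\ge\dots\ge w_n$, and scale so that $w_{d-1}=1$. Put $Q=\{1,\dots,d-2\}$, $U=w(Q)\ge d-2$ and $V=[n]\setminus Q$. Set
$$x=1,\qquad\gamma=3w_1/U,\qquad K=\lceil23d^{3/5}\rceil.$$
Then $3\omega\le\gamma\le\min\{3,w_1\}$ and $K\ge68/\gamma$.

If $w(V)\ge8K$, build the network of Lemma 2 on $V\cup\{1\}$. Otherwise, attach $V$ to agent 1 as a reciprocal path. In both cases, link all pairs in $Q$ reciprocally. Each agent has at most $d$ contacts, and there are at most $n+d^2$ links.

The clique carries no current, so its potential is $\phi_1=3/U$ and it does not affect the $h_i$ for $i\in V$. We have $h_i=3$ on $Q\setminus\{1\}$ and $|h_1-3|\le9/U$.

In the first case, Lemma 2 bounds the contribution of $V$ to (3). In the second case we may take $h_i=3W_i/U$ for all $i$. Then $h_i\le3$ on $V$, and $w(V)<8K$. Either way,
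$$1-\operatorname{Eff}\le C\,(U^{-2}+K/S+K^{-2})\le Cd^{-2/5}.\qquad\square$$

**Appendix D: Proof of Theorem 4.** (i) Let $w_1\ge\dots\ge w_n$, and choose $k$ to maximize $kw_k$. Then $S\le kw_k(1+\log n)$, so it suffices to achieve $\operatorname{Eff}\ge c\,kw_k/S$. For $k<6$ this follows from (5).

For $k\ge6$, put $q=\lfloor k/2\rfloor$ and form the reciprocal path
$$1,2,\dots,q,\ n,n-1,\dots,q+1 .$$
Let $x=1$ also observe $y=q+1$, and set $\phi_1=1/w_1$. The current is $w_y$, and the potential increases along the path. Write $M=w_y\phi_y$.

By the choice of $k$, we have $w_y\le2w_k$. So the last $k-q$ agents on the path have precisions in $[w_y/2,w_y]$. Each of the $k-q-1$ links between them raises the potential by an amount between $1/w_y$ and $4/w_y$. It follows that $M\ge k-q-1\ge k/3$. It also follows that the later half of these agents, who number at least $k/4$, have potential at least $\phi_y/8$. Therefore
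$$\sum_iw_ih_i\ge kw_kM/64 .$$

Next we show that $w_j\phi_i\le5M/2$ whenever $j\in\mathcal N_i$. If $j>q$, this holds because $w_j\le w_y$. If $j\le q$, then
$$w_j\phi_j=\frac{w_j}{w_1}+\sum_{t<j}\frac{w_jw_y}{w_tw_{t+1}}\le j\le\frac{3M}2,\qquad w_j\phi_i\le w_j\phi_j+\frac{w_y}{w_i}.$$
The link between $n$ and $n-1$ raises the potential by at least $1/w_n$. Hence $w_y/w_i\le w_y/w_n\le M$, which proves the bound.

Thus $\max_ih_i\le8M$, and (3) gives $\operatorname{Eff}\ge kw_k/(512S)$.

(ii) Take $w_i=1/i$ for $i<n$ and $w_n=\tau<1$. Then $S\ge\log n$ and $\omega\le1/\log n$. Fix a network with at most two contacts per agent, and let $\tau\to0$.

We claim that every limit point of $s$ has the following form. It is supported on a set $B\subseteq[n-1]$ whose internal links are reciprocal, and on $B$ it is proportional to $w_i\,w(\mathcal N_i\cap B)$.

For a reciprocal network this holds with $B=[n-1]$. Otherwise, strong connectivity forces the network to be a cycle whose one-way links all have the same orientation. Label the cycle $v_0=n,v_1,\dots,v_{n-1}$ so that each agent observes the next.

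Put $\phi_i=s_i/(w_iW_i)$, so that the stationary flow from $i$ to $j\in\mathcal N_i$ is $\phi_iw_iw_j$. The net flow $J$ from $v_t$ to $v_{t+1}$ does not depend on $t$, and it is positive because some link is one-way. The flow into agent $n$ from either contact is at most $n\tau$, and $T_{nn}\le n\tau$. Hence $J\to0$ and $s_n\to0$.

Now consider the path $v_1,\dots,v_{n-1}$ in the limit. The value of $\phi$ is equal at the two ends of each reciprocal link, and it is zero at the observing end of each one-way link. Let $B$ be the stretch that follows the last one-way link of this path, or the whole path if there is none. Then $\phi$ is constant on $B$ and vanishes before it. Members of $B$ observe nobody outside $B\cup\{n\}$, so the claim follows.

For such a limit point, $\sum_{i\in B}w_i\,w(\mathcal N_i\cap B)\le3\sum_{i\in B}w_i^2$. In addition,
$$\Big(\sum_{i\in B}w_i^2\Big)^2\le2\sum_{i\in B}i^{-2}\sum_{j\ge i}j^{-2}\le4\sum_{i\in B}w_i^3 .$$
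Consequently,
$$\sum_{i\in B}\frac{s_i^2}{w_i}\ge\frac{\sum_{i\in B}w_i^3}{9\,(\sum_{i\in B}w_i^2)^2}\ge\frac1{36}.$$
There are finitely many networks on $n$ agents. So for a small enough rational $\tau$, all of those with at most two contacts have $\operatorname{Eff}\le37/\log n$. Clearing denominators gives an integer profile. $\square$

**Appendix E: Proof of Theorem 5.** Let $O=\mathcal N_1^{out}$, and regard $F_j=\sum_{i\in\mathcal N_j^{out}}w_i/W_i$ as a function of $H$. It is a sum of at most $d+1$ terms. Each term has one of the following forms, with $1\le k\le d+1$:

- $H/(H+k)$, if it comes from agent 1;
- $1/(H+k)$, if it comes from another member of $O$;
- $1/k$, if it comes from an agent outside $O$.

Hence all the $F_j$ belong to a finite family of rational functions that depends only on $d$.

Suppose that $F_j\equiv1$ for all $j$, and take $j\in O$. Then $F_j$ contains the term of agent 1. This is clear for $j=1$. For $j\ne1$, the term of $j$ herself has a pole with positive residue, which only the term of agent 1 can cancel. Letting $H\to\infty$ now shows that $F_j$ has no term of the form $1/k$. So nobody outside $O$ observes a member of $O$. Since $|O|\le d+1<n$, this contradicts strong connectivity.

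Fix a positive integer $H$ at which no member of the family takes the value one, except the constant function one. Then there is $\eta>0$, depending only on $d$, such that every admissible network has some $j$ with $|F_j-1|\ge\eta$.

Scale $h$ so that the minimum in (3) is attained at $\lambda=1$. By (4),
$$\eta\le\Big|\sum_{i\in\mathcal N_j^{out}}\frac{w_i}{W_i}(1-h_i)+h_j-1\Big|\le(d+2)\max_i|h_i-1| .$$
All precisions are at least one, so (3) gives $1-\operatorname{Eff}\ge\eta^2/((d+2)^2S)$. The theorem follows because $\omega=H/S$. $\square$

**Appendix F: Proof of Theorem 6.** (i) Fix an integer $M$ and let $B=\{i\le n:w_i>M\}$. In a reciprocal network with at most $Dn$ links,
$$\sum_iw_iW_i\le(2D+1)nM^2+2\sum_{i\in B}w_iW_i .$$
Apply the Cauchy–Schwarz inequality to the last sum, and use $W_i\ge w_i$ in (2). This gives
$$\sqrt{\operatorname{Eff}}\le\frac{(2D+1)nM^2}{\sqrt{S\sum_iw_i^3}}+2\sqrt{\frac{w(B)}S}.$$
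The right side does not depend on the network. If $\mathbb Ew_1^3=\infty$, the strong law shows that it converges almost surely to $2\sqrt{\mathbb E[w_1\mathbb 1_{w_1>M}]/\mu}$. This limit tends to zero as $M\to\infty$.

On a path, the arithmetic–geometric mean inequality gives $\sum_iw_iW_i^2\le9\sum_iw_i^3$. Hence $\operatorname{Eff}\ge(\sum_iw_i^2)^2/(9S\sum_iw_i^3)$. This has a positive limit almost surely when $\mathbb Ew_1^3<\infty$.

(ii) A finite mean implies $\max_{i\le n}w_i/n\to0$ almost surely. So $\omega\to0$, and Theorem 2 applies.

(iii) Let $U_l$ be the total precision of committee $l$. For $i$ in committee $l$, put
$$h_i=q\mu\,\frac{W_i}{U_lU_{l+1}}=q\mu\Big(\frac{w_i}{U_lU_{l+1}}+\frac1{U_l}\Big).$$
These numbers satisfy (4). The first summand is the agent's own term, and the second is the total contribution of committee $l-1$.

Every $U_l$ is at least $q$, so $h_i\le2\mu$. Since $S\ge n$, (3) and symmetry give
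$$\mathbb E[1-\operatorname{Eff}]\le\mathbb E[w_1(h_1-1)^2]=:\varepsilon_q,$$
which does not depend on $r$. As $q\to\infty$, the law of large numbers gives $h_1\to1$ in probability. Dominated convergence then gives $\varepsilon_q\to0$. $\square$
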